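\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of Approximate Non-Interference\\ in Multi-Analyst Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curator often has to serve many analysts from one privacy budget. Pujol, Wu, Fain and Machanavajjhala asked for accurate mechanisms in which nobody loses by joining the pool (the Sharing Incentive) and nobody loses when somebody else joins (Non-Interference). We determine how close to optimal a mechanism can be if one arrival may raise another analyst's error by a factor of at most $1+\eta$, where $0\le\eta\le1$.

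Our main result concerns $k$ analysts with linear workloads under pure $\epsilon$-differential privacy, $\epsilon\le1$, with squared error measured in the worst case over databases of any size. For all workloads and shares, we construct a mechanism that satisfies the Sharing Incentive exactly, has interference at most $1+\eta$, and is optimal for every coalition up to a factor $O(1/\eta)$ in budget. The comparison is with all private mechanisms, and the factor does not depend on $k$, the domain or the number of queries. The best possible factor is $\Theta(\min\{k,1/\eta\})$. Thus exact Non-Interference gains at most a constant over splitting the budget in the worst case, whereas any fixed tolerance allows a constant-factor optimum. For Gaussian matrix mechanisms with equal shares we find the exact trade-off with Pareto efficiency. The constructions are existence results, and we give no polynomial-time implementation.
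\end{abstract}

\section{Introduction}

A statistical agency publishes tables for planners, health researchers and economists, and a single differential privacy (DP) budget has to cover all of them. Pooling their shares of the budget can help enormously. If $k$ analysts with equal shares ask for counts in $k$ different counties, then one record affects only one answer, and pooling divides every squared error by $k^2$. But an analyst who benefits from the pool also comes to depend on who else is in it.

\subsection{Interference in a shared release}

Pujol, Wu, Fain and Machanavajjhala~\cite{PWFM} formalized this concern. They require that an analyst do at least as well in the pool as alone, and that a new analyst never increase the error of an old one. Their Waterfilling Mechanism meets both requirements by letting each analyst select measurements separately and then merging the duplicates. In their experiments, mechanisms that optimize jointly are more accurate, but sometimes let an arrival hurt an incumbent. They measure this effect by the largest ratio between an analyst's errors after and before one arrival, which they call the interference.

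This leaves open how much accuracy a bound on interference must cost. Waterfilling is compared in theory only with splitting the budget, and the jointly optimized mechanisms come with no bound on interference. We answer the question against a demanding benchmark, the \emph{core}: no group of analysts should be able to leave with its own shares, run any private mechanism at all, and do much better.

\subsection{Contributions}

The first two results concern linear workloads, pure DP with total budget at most $1$, and worst-case squared error over databases of unbounded size.

\begin{itemize}
\item We give a mechanism with the exact Sharing Incentive and interference at most $1+\eta$ that is within a factor $O(1/\eta)$ in budget of the core, for any $0<\eta\le1$ and arbitrary shares (Theorem~\ref{thm:main}). Interference accumulates slowly. With equal shares, $m$ arrivals multiply an error by at most $(1+\eta m)^{2+\delta}$, for any fixed $\delta>0$ on which the constant in $O(1/\eta)$ then depends.
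\item We show that the factor $\min\{k,1/\eta\}$ and the exponent $2$ are necessary, even with equal shares and even if only the coalition of all analysts is protected (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).
\item Among Gaussian matrix mechanisms with equal shares, interference $\gamma>1$ costs exactly a factor $\max_{m\ge1}m\gamma^{1-m}$ in weak Pareto efficiency. There is no loss if and only if $\gamma\ge2$ (Theorem~\ref{thm:gauss}).
\item For non-linear tasks, with equal shares and a finite menu of private algorithms, we derive an analogous trade-off for the probability that an arrival does harm (Theorem~\ref{thm:general}).
\end{itemize}

\section{Background}

\noindent\textbf{Data and workloads.}
A database is a histogram $x\in\mathbb N^n$ of any size, and neighbors differ by adding or removing one record. A workload is a nonzero matrix $W$ with $n$ columns. The \emph{error} of a randomized answer $Y(x)$ is $\sup_x\E\|Y(x)-Wx\|_2^2$. For a matrix mechanism the expectation does not depend on $x$, and this is the error used in~\cite{PWFM}. The \emph{precision} of an answer is its error raised to the power $-1/2$.

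\medskip\noindent\textbf{Differential privacy.}
A mechanism $M$ is $\epsilon$-DP~\cite{DMNS} if $\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]$ for all neighbors $x,x'$ and events $E$. Budgets add when mechanisms are run independently. Post-processing preserves $\epsilon$-DP, and so does a data-independent random choice among $\epsilon$-DP mechanisms. The Laplace mechanism answers any number of disjoint counts with error $2/\epsilon^2$ each.

\medskip\noindent\textbf{A variance bound.}
Suppose that $Z$ has covariance $\Sigma$ and that the laws of $Z$ and $Z+w$ are within a factor $e^c$ of each other, where $c\le1$. Their density ratio $\rho$ has mean $1$ and variance at most $(e^c-1)(1-e^{-c})\le1.1c^2$. Since $\langle y,w\rangle=\Cov(\langle y,Z\rangle,\rho(Z))$ for every $y$, Cauchy--Schwarz gives the Chapman--Robbins bound~\cite{CR}
\begin{equation}\label{eq:cr}
ww^\top\preceq1.1\,c^2\,\Sigma .
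\end{equation}

\section{Problem Formulation}

\subsection{Setting}

Analyst $i$ has a workload $W_i$ and a budget $b_i>0$, which is $s_i\epsilon$ in the notation of~\cite{PWFM}. We write $b(S)=\sum_{i\in S}b_i$. Under pure DP we assume that the total budget is at most $1$. Each analyst also names a \emph{stand-alone mechanism}. This can be any $b_i$-DP mechanism for $W_i$ with finite error, however well optimized. Its precision is denoted $a_i$.

A \emph{multi-analyst mechanism} assigns to each set $S$ of analysts a $b(S)$-DP release that contains one answer for each member. We write $\Err_i(S)$ for the error of the answer to $i$. As in~\cite{PWFM}, this is the error of the delivered answer. It does not account for improvements that $i$ might obtain by reading other analysts' answers.

\subsection{Desiderata}

\begin{definition}[Sharing Incentive]
For all $i\in S$, we require $\Err_i(S)\le\Err_i(\{i\})\le a_i^{-2}$.
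\end{definition}

The first inequality is the definition in~\cite{PWFM}. The second prevents a mechanism from meeting it by treating lone analysts badly.

\begin{definition}[Interference]
A mechanism has interference at most $\gamma$ if $\Err_i(S\cup\{j\})\le\gamma\Err_i(S)$ whenever $i\in S$ and $j\notin S$. Non-Interference is the case $\gamma=1$.
\end{definition}

\begin{example}\label{ex:county}
Dana and Eli each have budget $b$ and ask for one count, in different counties. The Laplace mechanism gives them error $2/b^2$ separately and $1/(2b^2)$ together. Now Farah arrives with budget $b$ and a count that overlaps Dana's. The three queries have sensitivity $2$, so the Laplace mechanism gives each of them error $8/(9b^2)$. Everyone still gains from pooling, but Dana's error has grown by a factor $16/9$.
\end{example}

Splitting the budget avoids this effect by discarding what Dana and Eli could achieve together. The next definition measures such waste.

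\begin{definition}[Core and efficiency]
A mechanism is in the \emph{$\alpha$-core} if, for every $S$ and nonempty $R\subseteq S$, no $(b(R)/\alpha)$-DP mechanism gives every $i\in R$ error strictly below $\Err_i(S)$. It is \emph{$\alpha$-efficient} if this holds for $R=S$.
\end{definition}

The competing mechanism may be biased, non-linear and data-dependent. The case $\alpha=1$ of efficiency is weak Pareto efficiency. The core can also be read as a quantitative form of Adaptivity, the third desideratum of~\cite{PWFM}, since it forces a mechanism to exploit the structure of every group's workloads.

\subsection{Problem Statement}

\begin{problem}
For $k\ge1$ and $0\le\eta\le1$, determine the infimum $\alpha(k,\eta)$ of those $\alpha\ge1$ for which some mechanism, on all instances with at most $k$ analysts, satisfies the Sharing Incentive, has interference at most $1+\eta$, and is in the $\alpha$-core.
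\end{problem}

\section{Design Paradigm}

We do not need to know what an optimal private mechanism looks like. We use a class of mechanisms that can be rescaled and combined, and show that it is as good as any other up to a constant.

Let $W_R$ be the stacked workloads of the analysts in $R$. A random vector $Z=(Z_i)_{i\in R}$ is a \emph{noise of cost $c$} for $R$ if
\[
\Pr[Z+W_Rh\in E]\le e^{c\|h\|_1}\Pr[Z\in E]\qquad\text{for all }h\in\R^n\text{ and Borel }E .
\]
Releasing $W_Rx+Z$ is then $c$-DP. For a vector $u\ge0$ of precisions, let $\cost(u)$ be the infimum cost of a noise for the support of $u$ with $\E\|Z_i\|_2^2\le u_i^{-2}$ on that support, and let $\cost(0)=0$. Laplace noise shows that the cost is finite. We write $u\vee u'$ for the coordinatewise maximum, and $u|_R$ for $u$ with the coordinates outside $R$ set to zero.

\begin{lemma}\label{lem:cost}
The cost is monotone, $\cost(tu)=t\cost(u)$ for $t\ge0$, and $\cost(u\vee u')\le\cost(u)+\cost(u')$. The infimum is attained, and $\{u:\cost(u)\le1\}$ is compact for each finite set of analysts. In particular, $\cost(u)>0$ for $u\ne0$.
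\end{lemma}

\begin{proof}
For monotonicity, discard unneeded answers. For scaling, use $Z/t$. For $u\vee u'$, draw two noises independently and keep the more precise one for each analyst.

Suppose that $u^{(l)}\to u$ and that $u^{(l)}$ is achieved by a noise of cost $c_l\to c$. Restricted to the support of $u$, these noises eventually have bounded second moments, so a subsequence converges weakly. The defining inequality passes to the limit, because it can be tested on nonnegative bounded continuous functions. The moment bounds pass to the limit by Fatou's lemma. This proves attainment and closedness. Boundedness follows from \eqref{eq:cr}, applied to $Z_i$ and a nonzero column of $W_i$.
\end{proof}

\begin{lemma}\label{lem:all}
If a $c$-DP mechanism with $0<c\le1$ achieves the precisions $u$, then $\cost(u)\le3c$.
\end{lemma}

\begin{proof}
Let $M$ be the mechanism and $W$ the stacked workloads of the support of $u$. We first make the noise independent of the data by a standard averaging argument (compare~\cite{BDKT}). Take $X$ uniform on $\{0,\dots,L\}^n$ and put $Z^L=M(X)-WX$. Let $w=We_j$ be a column of $W$. Comparing $M(X)$ with $M(X\mp e_j)$, except on one face of the box, gives
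\[
\E f(Z^L\pm w)\le e^c\,\E f(Z^L)+\frac1{L+1}
\]
for every continuous $f$ with values in $[0,1]$. Let $Z$ be a subsequential weak limit. Then $\E\|Z_i\|_2^2\le u_i^{-2}$, and for every column $w$ the laws of $Z$ and $Z+w$ are within a factor $e^c$.

This controls integer shifts only. To control real shifts, add an independent $G\sim N(0,\Sigma)$, where $\Sigma$ is the covariance of $Z$. Fix a column $w$ and a Borel set $E$, and put $F(t)=\Pr[Z+G+tw\in E]$ and $\sigma^{-2}=1.1c^2$. By \eqref{eq:cr}, we can write $G=G'+\xi w$ with $\xi\sim N(0,\sigma^2)$ independent of $G'$. So $F$ is the convolution of a bounded nonnegative function with the $N(0,\sigma^2)$ density. Either $F\equiv0$, or $F$ is positive and smooth and $\ln F(t)+t^2/(2\sigma^2)$ is convex, being the logarithm of a Laplace transform. In the second case, convexity and $F(t\pm1)\le e^cF(t)$ give
\[
\pm(\ln F)'(t)\le\ln F(t\pm1)-\ln F(t)+\frac1{2\sigma^2}\le1.55c .
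\]
Shifting along one column at a time shows that $Z+G$ is a noise of cost $1.55c$. Its errors are at most $2u_i^{-2}$, so $\cost(u)\le1.55\sqrt2\,c\le3c$.
\end{proof}

\section{Limits of Non-Interfering Mechanisms}

\begin{table}[ht]
\centering
\caption{Worst-case guarantees for linear workloads under pure DP.}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Mechanism & Interference & Core factor\\ \hline
Independent, with optimal noise & $1$ & $\Theta(k)$\\
Any non-interfering mechanism, such as $0$-Waterfilling & $1$ & $\Omega(k)$\\
Any mechanism & $1+\eta$ & $\Omega(\min\{k,1/\eta\})$\\
Sampled Targets (Section~\ref{sec:main}) & $1+\eta$ & $O(1/\eta)$\\ \hline
\end{tabular}
\end{table}

The effect in Example~\ref{ex:county} cannot be removed by a better choice of mechanism.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $0<b\le1/8$. For every $\alpha$-efficient mechanism there is an instance with $m$ incumbents and $m-1$ newcomers, each with one counting query and budget $b$, in which the newcomers multiply the error of some incumbent by at least $(m/(144\alpha))^2$.
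\end{theorem}

We use a standard packing bound in the style of~\cite{HT}.

\begin{lemma}\label{lem:pack}
Consider $m$ counting queries such that a single record can satisfy any subset of them. If $\epsilon\le m/4$, then every $\epsilon$-DP mechanism has error greater than $m^2/(2560\epsilon^2)$ on one of them.
\end{lemma}

\begin{proof}
Let $L=\lfloor m/(4\epsilon)\rfloor\ge m/(8\epsilon)$. Take $L$ copies of a record with a uniformly random pattern $z\in\{0,1\}^m$. Comparison with the empty database shows that the output has mutual information at most $\epsilon L\le m/4$ nats with $z$. If all errors were at most $L^2/40$, thresholding at $L/2$ would recover each bit with probability at least $0.9$. By Fano's inequality the information would then exceed $0.36m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A record consists of a county in $[m]$ and $B=m^2$ bits. Analyst $(r,l)$ counts the records of county $r$ whose $l$th bit is $1$. A \emph{team} has one analyst from each county. Its queries are disjoint, so the Laplace mechanism with budget $mb/\alpha$ answers each with error $2\alpha^2/(mb)^2$. By efficiency, some member of the team has at most this error. Choose one such member as the team's \emph{winner}.

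Map each team to the set of its $m-1$ non-winners. There are $B^m$ teams and at most $mB^{m-1}$ images. Hence some set $Q$ is the image of at least $B/m=m$ teams. Let $i_1,\dots,i_m$ be winners of such teams. They are distinct, and they all belong to the county missing from $Q$.

The set $S=Q\cup\{i_1,\dots,i_m\}$ has budget at most $2mb\le m/4$. By Lemma~\ref{lem:pack}, some $i_l$ has $\Err_{i_l}(S)>1/(10240b^2)$. But $S$ arises from the team $Q\cup\{i_l\}$ by $m-1$ arrivals, and the ratio of the two errors exceeds $m^2/(20480\alpha^2)$.
\end{proof}

\section{The Sampled Targets Mechanism}\label{sec:main}

Our mechanism first decides what accuracy to promise, and only then decides what to measure. The promises come from a convex program that finds the lowest targets which no coalition can beat cheaply. This makes them stable even when the best measurements change abruptly. The Lagrange multipliers of the program then tell us how to keep the promises.

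One difficulty is specific to pure DP. Two independent answers of precision $u$ cost twice as much as one, but their average has precision only $\sqrt2u$. Waterfilling recovers this loss for identical measurements, whereas we must combine arbitrary noises. We therefore work with a power $u^\theta$, $\theta<1$, and run randomly chosen noises at the scales $1,2^{-1/\theta},3^{-1/\theta},\dots$. These scales have a finite sum. An analyst who is missed at the large scales is very likely to be served at a slightly smaller one, so no union bound over analysts is needed.

Fix $\theta\in[1/2,1)$ and $p\in(0,1)$, and put $d=1/(1-\theta)\ge2$. An \emph{offer} is a pair $o=(R,u)$, where $R$ is a nonempty set of analysts, $u\ge0$ vanishes outside $R$, and $\cost(u)\le b(R)/(4d^2)$. For a set $T$ of analysts, define
\[
P_T=\Big\{w\in\R^T:\ 0\le w_i\le a_i^{-\theta},\quad\sum_{i\in R}b_iw_iu_i^\theta\le b(R)\ \text{ for all offers }(R,u)\text{ with }R\subseteq T\Big\}.
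\]
This set is convex and compact, and by Lemma~\ref{lem:cost} it contains a positive vector. So $\sum_{i\in T}b_i\ln w_i$ has a unique maximizer $w(T)$ on $P_T$. The \emph{target} of $i$ in $T$ is $\tau_i(T)=1/w_i(T)$. It represents the $\theta$th power of a precision.

\begin{algo}[Sampled Targets, for a set $S$ of analysts]\label{alg}\leavevmode
\begin{enumerate}
\item \textbf{Promise step.} Let $T$ contain each member of $S$ independently with probability $p$. Put
\[
\bar\tau_i(S)=\E[\tau_i(T)\mid i\in T],\qquad v_i(S)=\max\Big\{a_i,\ \Big(\frac{\bar\tau_i(S)}{4d}\Big)^{1/\theta}\Big\}.
\]
\item \textbf{Selection step.} Let $H\subseteq S$ be maximal under inclusion subject to $\cost(a|_H)\le b(H)/2$. It may be empty. Draw the random collection of noises in Lemma~\ref{lem:round}.
\item \textbf{Measure step.} Independently run a cheapest noise for $a|_H$, the stand-alone mechanisms of $S\setminus H$, and the selected noises.
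\item \textbf{Answer step.} Give each analyst the answer of highest precision, a choice that does not depend on the data. Add independent centered noise to bring its error up to $v_i(S)^{-2}$.
\end{enumerate}
\end{algo}

The final addition of noise makes the errors equal to the promises. If it is omitted, the errors only decrease, and the interference bounds below are statements about the promises.

\begin{theorem}\label{thm:main}
For all linear workloads, budgets and stand-alone mechanisms, Algorithm~\ref{alg} is $b(S)$-DP, has $\Err_i(S)=v_i(S)^{-2}$, and has the following properties.
\begin{enumerate}
\item[(a)] It satisfies the Sharing Incentive.
\item[(b)] For $i\in S$ and any set $J$ of newcomers,
\[
\frac{\Err_i(S\cup J)}{\Err_i(S)}\le\min\Big\{(1-p)^{-|J|},\ 2+\frac{p\,b(J)}{b_i}\Big\}^{2/\theta}.
\]
If $b_j\le b_i$ for all $j\in J$, the ratio is also at most $(1+2p|J|)^{2/\theta}$.
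\item[(c)] Put $\alpha=192d^4/p$. If any $c$-DP mechanism with $0<c\le1$ gives the precisions $u$ to a nonempty $R\subseteq S$, then
\[
\bigg(\sum_{i\in R}\frac{b_i}{b(R)}\Big(\frac{u_i}{v_i(S)}\Big)^\theta\bigg)^{1/\theta}\le\frac{\alpha c}{b(R)} .
\]
In particular, for total budget at most $1$ the mechanism is in the $\alpha$-core.
\end{enumerate}
\end{theorem}

The second bound in (b) depends only on the newcomers' total budget, so they cannot escape it by registering under many names. We prove three lemmas. The first shows that targets are stable. The second extracts a fractional collection of offers that meets them. The third rounds that collection, using only the budget saved by pooling $H$.

\begin{lemma}\label{lem:stable}
If $i\in T\subseteq T'$, then $\tau_i(T')\ge\tau_i(\{i\})$ and
\[
\tau_i(T')\ge\frac{\tau_i(T)}{2+b(T'\setminus T)/b_i}.
\]
\end{lemma}

\begin{proof}
A vector in $P_{T'}$ restricts to a vector in $P_T$. Applied to $\{i\}$, this proves the first claim.

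Conversely, any $w\in P_T$, extended by zeros, lies in $P_{T'}$. To see this, take an offer $(R,u)$ with $R\subseteq T'$ and $\beta=b(R\cap T)/b(R)>0$. Then $(R\cap T,\beta u|_{R\cap T})$ is an offer, so
\[
\sum_{j\in R\cap T}b_jw_ju_j^\theta\le\beta^{-\theta}b(R\cap T)\le b(R).
\]

Put $z_j=w_j(T')/w_j(T)$ for $j\in T$. The first-order conditions at $w(T)$ and at $w(T')$ now give
\[
\sum_{j\in T}b_jz_j\le b(T),\qquad\sum_{j\in T}b_j/z_j\le b(T').
\]
Hence $\sum_{j\in T}b_j(z_j+1/z_j-2)\le b(T'\setminus T)$. Every term is nonnegative, so $z_i\le2+b(T'\setminus T)/b_i$.
\end{proof}

\begin{lemma}\label{lem:frac}
There are finitely many offers $o=(R_o,u_o)$ with $R_o\subseteq S$, and weights $\nu_o>0$, such that for every $i\in S$,
\begin{equation}\label{eq:frac}
u_{oi}\ge a_i/d^2\ \text{ whenever }i\in R_o,\qquad
\sum_{o:\,i\in R_o}\nu_o\le d,\qquad
\mu_i:=\sum_o\nu_ou_{oi}^\theta\ge\bar\tau_i(S)-a_i^\theta .
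\end{equation}
\end{lemma}

\begin{proof}
Fix a nonempty $T\subseteq S$ and write $w=w(T)$ and $\tau=\tau(T)$. Apart from nonnegativity, the constraints of $P_T$ have the form $\langle y,w\rangle\le1$, where $y$ ranges over a compact set by Lemma~\ref{lem:cost}. The tight vectors $y$ form a compact subset of the hyperplane $\langle y,w\rangle=1$, so they generate a closed convex cone.

The gradient $(b_i/w_i)_i$ lies in this cone. Otherwise, some direction $h$ has positive inner product with the gradient and nonpositive inner product with all tight $y$. Subtracting a small multiple of $w$ makes the latter products negative. By compactness, a small step along this direction is feasible, and it improves the objective.

Thus there are finitely many tight offers, with weights $\nu^T_o>0$, such that $\sum_o\nu^T_ou_{oi}^\theta\le\tau_i$ for all $i\in T$, with equality unless $\tau_i=a_i^\theta$. In either case,
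\begin{equation}\label{eq:kkt}
\tau_i-a_i^\theta\le\sum_o\nu^T_ou_{oi}^\theta\le\tau_i .
\end{equation}

Next, a tight offer $(R,u)$ is useful to each of its members. Let $i\in R$, $z=u_i^\theta/\tau_i$ and $\beta=b_i/b(R)$. If $R=\{i\}$, then $z=1$. Otherwise $(R\setminus\{i\},(1-\beta)u|_{R\setminus\{i\}})$ is an offer. By tightness of $(R,u)$, its constraint reads $(1-\beta)^\theta(1-\beta z)\le1-\beta$. Therefore
\[
1-\beta z\le(1-\beta)^{1-\theta}\le1-(1-\theta)\beta ,
\]
and $z\ge1/d$. This gives $u_i\ge d^{-1/\theta}a_i\ge a_i/d^2$. With the upper bound in \eqref{eq:kkt}, it also gives $\sum_{o:\,i\in R_o}\nu^T_o\le d$.

Finally, put $\nu=p^{-1}\E\,\nu^T$ for the random set $T$ of the promise step, with $\nu^\emptyset=0$. Only sets that contain $i$ contribute to the sums in \eqref{eq:frac}. Each sum is therefore the conditional expectation, given $i\in T$, of the corresponding sum for $\nu^T$.
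\end{proof}

\begin{lemma}\label{lem:round}
There is a random finite collection of noises, chosen independently of the data, whose total cost is always at most $b(H)/2$ and which has the following property. If $V_i$ is the maximum of $a_i$ and the precisions that these noises guarantee to $i$, then $\E V_i^{-2}\le v_i(S)^{-2}$ for every $i\in S$.
\end{lemma}

\begin{proof}
Take the offers of Lemma~\ref{lem:frac}.

\emph{The offers are concentrated on $H$.} By \eqref{eq:frac}, $\cost(a|_{R_o})\le d^2\cost(u_o)\le b(R_o)/4$. If $b(R_o\setminus H)\ge b(R_o)/2$, then
\[
\cost(a|_{H\cup R_o})\le b(H)/2+b(R_o)/4\le b(H\cup R_o)/2,
\]
contrary to the maximality of $H$. Hence $b(R_o)\le2b(R_o\cap H)$. Together with \eqref{eq:frac}, this yields
\begin{equation}\label{eq:budget}
\cost(u_o)\le\frac{b(R_o\cap H)}{2d^2},\qquad\sum_o\frac{\nu_o}d\cost(u_o)\le\frac{b(H)}{2d^2}.
\end{equation}

\emph{Selection.} Let $L$ be an integer larger than every $(u_{oi}/a_i)^\theta$. An \emph{item} $g=(o,l)$, with $1\le l\le L$, is a cheapest noise for $l^{-1/\theta}u_o$. Denote its cost by $c_g>0$, and give it the initial value $q_g=\nu_o/d\le1$. Since $\sum_{l\ge1}l^{-1/\theta}\le1+\theta/(1-\theta)=d$, \eqref{eq:budget} gives $\sum_gq_gc_g\le b(H)/(2d)$.

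We apply dependent rounding~\cite{Sri}. While two values $q_g,q_{g'}$ lie in $(0,1)$, move them along the line with direction $(1/c_g,-1/c_{g'})$ to one of its two endpoints in $[0,1]^2$. Choose the endpoint at random so that the expected move is zero. When at most one fractional value remains, select all items of positive value.

The moves preserve $\sum_gq_gc_g$, so the selected cost is at most $b(H)/(2d)+b(H)/(2d^2)\le b(H)/2$. For a set $A$ of items, $\prod_{g\in A}(1-q_g)$ is concave along each move, so its expectation never increases. At the end it equals $1$ if no item of $A$ is selected. In terms of the initial values,
\begin{equation}\label{eq:miss}
\Pr[\text{no item of }A\text{ is selected}]\le\exp\Big(-\sum_{g\in A}q_g\Big).
\end{equation}

\emph{Accuracy.} If $v_i(S)=a_i$, there is nothing to prove. Otherwise $\bar\tau_i(S)>4d\,a_i^\theta$, so $\mu_i\ge\frac34\bar\tau_i(S)$. For $t>a_i$, the item $(o,l)$ guarantees precision at least $t$ to $i$ whenever $l\le(u_{oi}/t)^\theta$, and every such $l$ is at most $L$. These items have total initial value at least
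\[
\sum_{o:\,i\in R_o}\frac{\nu_o}d\Big(\frac{u_{oi}^\theta}{t^\theta}-1\Big)\ge\frac{\mu_i}{d\,t^\theta}-1 .
\]
By \eqref{eq:miss}, $\Pr[V_i<t]\le\exp(1-\mu_i/(dt^\theta))$. This also holds for $t\le a_i$, where the probability is zero.

So $Y=\mu_i/(dV_i^\theta)$ satisfies $\Pr[Y>y]\le e^{1-y}$ for all $y>0$. It is stochastically dominated by $1$ plus a standard exponential variable, and hence $\E Y^4\le65<3^4$. Since $2/\theta\le4$,
\[
\E V_i^{-2}\le\Big(\frac{3d}{\mu_i}\Big)^{2/\theta}\le\Big(\frac{4d}{\bar\tau_i(S)}\Big)^{2/\theta}=v_i(S)^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every outcome of the selection step, the measure step spends at most $b(H)/2+b(S\setminus H)+b(H)/2=b(S)$. This proves privacy. Given that outcome, analyst $i$ has an answer of precision at least $V_i$. By Lemma~\ref{lem:round}, the error before the final addition of noise is at most $v_i(S)^{-2}$, so the answer step is well defined.

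(a) Lemma~\ref{lem:stable} gives $\bar\tau_i(S)\ge\tau_i(\{i\})=\bar\tau_i(\{i\})$. Hence $v_i(S)\ge v_i(\{i\})\ge a_i$.

(b) Write the sample from $S\cup J$ as $T\cup J'$, where $T\subseteq S$ and $J'\subseteq J$ are independent. Put $D=1$ if $J'=\emptyset$, and $D=2+b(J')/b_i$ otherwise. By Lemma~\ref{lem:stable} and independence,
\[
\bar\tau_i(S\cup J)\ge\E[1/D]\;\bar\tau_i(S).
\]
So the ratio of errors is at most $\E[1/D]^{-2/\theta}$. Now $\E[1/D]\ge\Pr[J'=\emptyset]=(1-p)^{|J|}$. Also $\E[1/D]\ge1/\E D$ and $\E D\le2+p\,b(J)/b_i$. If $b_j\le b_i$ for all $j\in J$, then $D\le1+2|J'|$, so $\E D\le1+2p|J|$.

(c) We may assume that $u\ne0$ and that $u$ vanishes outside $R$. For any $T$ that meets $R$, multiplying $u|_{R\cap T}$ by $b(R\cap T)/(4d^2\cost(u))$ produces an offer for $R\cap T$. Its constraint in $P_T$ says that
\[
\sum_{i\in R\cap T}\frac{b_iu_i^\theta}{\tau_i(T)}\le\big(4d^2\cost(u)\big)^\theta\,b(R\cap T)^{1-\theta}.
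\]
This is also true if $R\cap T=\emptyset$. Take expectations over $T$ and apply Jensen's inequality on both sides:
\[
p\sum_{i\in R}\frac{b_iu_i^\theta}{\bar\tau_i(S)}\le\big(4d^2\cost(u)\big)^\theta\big(p\,b(R)\big)^{1-\theta}.
\]
We have $\bar\tau_i(S)\le4d\,v_i(S)^\theta$ and $(4d)^{1/\theta}\le16d^2$. The left side of (c) is therefore at most $64d^4\cost(u)/(p\,b(R))$, and Lemma~\ref{lem:all} gives the stated bound. If a $(b(R)/\alpha)$-DP mechanism improved on every member of $R$, the left side of (c) would exceed $1$ while the right side would equal $1$.
\end{proof}

\begin{corollary}\label{cor:tight}
For $k\ge1$ and $0\le\eta\le1$, we have $\alpha(k,\eta)=\Theta(\min\{k,1/\eta\})$, where $1/0=\infty$.
\end{corollary}

\begin{proof}
For $\eta>0$, take $\theta=1/2$ and $p=\eta/8$. The interference is at most $(1-p)^{-4}\le1/(1-\eta/2)\le1+\eta$, and $\alpha=O(1/\eta)$.

Alternatively, let each analyst run the better of the stand-alone mechanism and the best noise of cost $b_i$. This has interference $1$. Every coalition $R$ has a member with $b_i\ge b(R)/k$, and by Lemma~\ref{lem:all} no $(b(R)/(3k))$-DP mechanism improves on that member. So $\alpha(k,\eta)\le3k$.

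For the lower bound, take $m=\min\{\lfloor(k+1)/2\rfloor,1+\lfloor1/\eta\rfloor\}$ and $b=1/(8k)$. The case $m=1$ is trivial. Otherwise Theorem~\ref{thm:lower} gives $(m/(144\alpha))^2\le(1+\eta)^{m-1}\le e$.
\end{proof}

\begin{corollary}
Let $0<\eta\le1$ and $0<\delta\le2$. With equal budgets, there is a mechanism in the $O(\delta^{-4}/\eta)$-core that satisfies the Sharing Incentive, has interference at most $1+\eta$, and lets $m$ arrivals multiply an error by at most $(1+\eta m)^{2+\delta}$, for all $m$. No $\alpha$-efficient mechanism with $\alpha$ independent of $k$ has such a bound with an exponent below $2$.
\end{corollary}

\begin{proof}
Take $\theta=2/(2+\delta)$ and $p=\eta/8$ in Theorem~\ref{thm:main}. For the last claim, let $m\to\infty$ in Theorem~\ref{thm:lower}, with $b=1/(8m)$.
\end{proof}

\section{Gaussian Noise and Non-linear Tasks}

\subsection{The exact trade-off for Gaussian matrix mechanisms}

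A Gaussian matrix mechanism measures $Ax+N(0,I)$ and gives unbiased linear answers. Its budget under zero-concentrated DP~\cite{BS} is half the largest squared column norm of $A$. In this subsection, efficiency and the core are defined by comparison with these mechanisms, and a multi-analyst mechanism is one of them followed by added noise. All budgets are equal, and we scale them to $1$.

Here we take precision to be $1/\Err$, and let $\cost(u)$ be the least budget that achieves $u$. The cost is monotone and homogeneous. Its sublevel sets are compact, since $A$ can be taken square and the reconstruction matrices are bounded. Weighting independent answers by their precisions gives $\cost(u+u')\le\cost(u)+\cost(u')$. We take $a_i$ to be the best stand-alone precision, so $\cost(a_ie_i)=1$.

\begin{theorem}\label{thm:gauss}
For $\gamma>1$, let $\alpha^*(\gamma)=\max_{m\in\{1,2,\dots\}}m\gamma^{1-m}$. Consider Gaussian matrix mechanisms for arbitrary workloads and any number of analysts with equal budgets.
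\begin{enumerate}
\item[(a)] The Sharing Incentive, interference at most $\gamma$, and $\alpha$-efficiency can hold together if and only if $\alpha\ge\alpha^*(\gamma)$.
\item[(b)] The first two properties can hold together with membership in the $\gamma\alpha^*(\gamma)$-core.
\end{enumerate}
\end{theorem}

As $\eta\to0$, the optimal factor for interference $1+\eta$ is thus $(1+o(1))/(e\eta)$, both for efficiency and for the core. Also, $\alpha^*(\gamma)=1$ exactly when $\gamma\ge2$.

\begin{proof}
\emph{Necessity in (a).} Repeat the construction of Theorem~\ref{thm:lower} with $r$ counties and $B=rm$ bits. Write the bits as signs, and let each query sum one sign over one county. With budget $r/\alpha$, every member of a team can have precision $2r/\alpha$, so the winner has at least that. We obtain $r+m-1$ analysts, of whom $m$ share a county and have precision at least $2r\gamma^{1-m}/\alpha$.

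Let $z$ be a uniform record of that county and $A_z$ its column. If query $l$ is reconstructed by the vector $y_l$, then $\langle y_l,A_z\rangle=z_l$. So $\langle y_l,\E z_lA_z\rangle=1$, and the precision of this query is at most $\|y_l\|_2^{-2}\le\|\E z_lA_z\|_2^2$. By Bessel's inequality, the $m$ precisions sum to at most $\E\|A_z\|_2^2\le2(r+m-1)$. Letting $r\to\infty$ gives $\alpha\ge m\gamma^{1-m}$.

\emph{A common construction.} Suppose that vectors $u(S)\ge a|_S$ satisfy $\cost(u(S))\le|S|$, and that $\gamma^{-|S\setminus T|}u_i(T)\le Ku_i(S)$ whenever $i\in T\subseteq S$. Promise
\[
v_i(S)=\max\Big\{a_i,\ K^{-1}\max_{T:\,i\in T\subseteq S}\gamma^{-|S\setminus T|}u_i(T)\Big\}.
\]
Then $u_i(S)/K\le v_i(S)\le u_i(S)$, so the promise can be met exactly by adding noise. Also $v_i(S)\ge a_i=v_i(\{i\})$ and $v_i(S\cup\{j\})\ge v_i(S)/\gamma$.

\emph{Sufficiency in (a).} Put $\kappa(S)=\cost(a|_S)\in[1,|S|]$ and $u(S)=(|S|/\kappa(S))\,a|_S$. If $|S\setminus T|=j$, then $\kappa(S)\le\kappa(T)+j\le(1+j)\kappa(T)$. So $u_i(T)\le(1+j)u_i(S)$, and we may take $K=\alpha^*(\gamma)$. Since $\cost(u(S))=|S|$, improving on every promise costs more than $|S|/K$.

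\emph{Part (b).} Let $u(S)$ maximize $\sum_{i\in S}\ln u_i$ on the convex set $\cost(u)\le|S|$. The first-order condition and homogeneity give
\begin{equation}\label{eq:pf}
\sum_{i\in S}u_i/u_i(S)\le\cost(u)\qquad\text{for all }u\ge0 .
\end{equation}
Taking $u=a_ie_i$ shows that $u_i(S)\ge a_i$. For $T\subseteq S$ and $z_i=u_i(T)/u_i(S)$, applying \eqref{eq:pf} to $S$ and to $T$ gives $\sum_{i\in T}z_i\le|T|$ and $\sum_{i\in T}1/z_i\le|S|$. As in Lemma~\ref{lem:stable}, it follows that $z_i\le2+|S\setminus T|$. So we may take $K=\gamma\alpha^*(\gamma)$. By \eqref{eq:pf}, improving on the promises of all members of $R$ costs more than $|R|/K$.
\end{proof}

\subsection{Non-linear tasks}

Algorithms for quantiles or model training need not rescale like additive noise. For such tasks a simpler argument gives a weaker, probabilistic bound on interference.

Fix a finite menu of pure DP algorithms. The cost of a set of algorithms is the sum of their budgets. Each analyst has budget $b$, ranks these sets by a weak order in which supersets are at least as good, and names a stand-alone set of cost at most $b$. A mechanism delivers a set to each analyst, with a union of cost at most $b(S)$. The core is defined by these rankings and this menu.

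We use a theorem of Jiang, Munagala and Wang~\cite{JMW}. For $N$ voters with such rankings and any $K>0$, there is a set $F$ of cost at most $K$ such that each set of cost $c$ is strictly preferred to $F$ by at most $32Nc/K$ voters.

\begin{theorem}\label{thm:general}
For every finite menu and integer $q\ge1$ there is a randomized mechanism for equal budgets with the following properties. For every outcome of its coins, each analyst does at least as well as with the stand-alone set, and the mechanism is in the $67q$-core. With the coins kept the same across an arrival, that arrival harms any given incumbent with probability at most $1/q$. For $b\le1/32$ and unboundedly many analysts, no factor $o(q)$ is possible for all menus.
\end{theorem}

\begin{proof}
Assign the analysts independently and uniformly to $q$ groups, and serve each group separately. An arrival changes only its own group.

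In a group $T$, take a maximal $H\subseteq T$ for which some set of cost at most $b(H)/2$ is, for every member of $H$, at least as good as the stand-alone set. Deliver to the group this set, the stand-alone sets of $T\setminus H$, and, if $H\ne\emptyset$, the set from~\cite{JMW} for the voters $H$ and $K=b(H)/2$. The total cost is at most $b(T)$.

Let $R$ be the analysts who strictly prefer some set of cost $c$ to what they receive. Maximality of $H$ gives $b((R\cap T)\setminus H)\le2c$, and the cited theorem gives $b(R\cap H)\le64c$. Summing over the groups yields $b(R)\le66qc$, which proves the core bound.

For the lower bound, suppose that the factor is $\alpha$. Use the analysts of Theorem~\ref{thm:lower} with $m=\lceil q/4\rceil$ counties and $B=m$ bits. They rank sets by the least error obtainable from them. The menu contains the Laplace mechanism of budget $mb/(2\alpha)$ for each team. Call an analyst \emph{successful} if the error is at most $8\alpha^2/(mb)^2$. By the core property, at least half of every team is successful.

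By averaging, there is a set $Q$, with one analyst from each county but one, whose $m$ possible last members succeed in their teams with average probability at least $1/2$. For each of them, the other $m-1$ arrivals do harm with probability at most $1/4$. So for some outcome of the coins, at least $m/4$ of them succeed when all have joined $Q$. The budget is then at most $2mb$, and Lemma~\ref{lem:pack} gives $8\alpha^2/(mb)^2=\Omega(1/b^2)$. Hence $\alpha=\Omega(q)$.
\end{proof}

\section{Related Work}

The closest work is that of Pujol et al.~\cite{PWFM}, to which the model, the desiderata and the measure of interference are due. Later work studies online analysts~\cite{PSFM}, the scheduling of budgets~\cite{Luo}, and analysts with different privacy levels~\cite{ZH,Wang}. We know of no earlier mechanism for pure DP that combines bounded interference with an efficiency factor independent of both $k$ and the domain. For a single workload, near-optimal mechanisms are studied in~\cite{HT,BDKT,NTZ}, and in~\cite{NTU} when the queries arrive online. Those papers describe the optimal error through the geometry of the workload. We use optimal noise as a black box, which is why we lose no logarithmic factors and also why we obtain no efficient algorithm.

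The link between Nash welfare and the core of public goods, used in Theorem~\ref{thm:gauss}(b), is known; see~\cite{FGM}. Constant-factor cores without convexity are due to Jiang, Munagala and Wang~\cite{JMW}, whose result does not control the effect of arrivals. Our constraints on coalition averages resemble the average fair share of~\cite{ABM}. Non-Interference is a form of population monotonicity~\cite{Spr}, and Lemma~\ref{lem:stable} is akin to the guarantees of the Nash bargaining solution under arrivals~\cite{TL}. The counting in Theorem~\ref{thm:lower} follows the style of lower bounds for cross-monotonic cost sharing~\cite{IMM}. Two tools from privacy are applied here to analysts in place of records: subsampling~\cite{KLNRS} in the promise step, and the envelope of smooth sensitivity~\cite{NRS} in Theorem~\ref{thm:gauss}.

\section{Future Work}

Algorithm~\ref{alg} uses optimal noise distributions and an exact expectation over subsets of analysts, and its constants are large. The main open problem is to obtain the same trade-off in polynomial time, perhaps from an approximate strategy optimizer. It also remains to decide whether the exponent $2+\delta$ can be made exactly $2$. Our benchmark allows databases of any size. With a known small bound on that size, data-dependent mechanisms can beat it, and Lemma~\ref{lem:all} no longer applies. Finally, all our results compare alternative one-time releases and do not treat analysts who arrive after publication.

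\section{Conclusion}

For linear workloads under pure DP, with total budget at most $1$ and worst-case squared error, interference $1+\eta$ costs a factor $\Theta(\min\{k,1/\eta\})$ in budget. A curator who insists on exact Non-Interference must in some instances give up almost all the benefit of pooling. A curator who allows a fixed tolerance can keep the Sharing Incentive exactly and give every coalition, up to a constant factor, what any private mechanism could give it on its own budget.

\begin{thebibliography}{99}
\small
\bibitem{ABM} H. Aziz, A. Bogomolnaia and H. Moulin. Fair mixing: the case of dichotomous preferences. In \emph{EC}, 2019.
\bibitem{BDKT} A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar. Unconditional differentially private mechanisms for linear queries. In \emph{STOC}, 2012.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
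\bibitem{CR} D. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics} 22, 1951.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{FGM} B. Fain, A. Goel and K. Munagala. The core of the participatory budgeting problem. In \emph{WINE}, 2016.
\bibitem{HT} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{IMM} N. Immorlica, M. Mahdian and V. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. \emph{ACM Transactions on Algorithms} 4(2), 2008.
\bibitem{JMW} Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. In \emph{STOC}, 2020.
\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing} 40(3), 2011.
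\bibitem{Luo} T. Luo, M. Pan, P. Tholoniat, A. Cidon, R. Geambasu and M. L\'ecuyer. Privacy budget scheduling. In \emph{OSDI}, 2021.
\bibitem{NTZ} A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In \emph{STOC}, 2013.
\bibitem{NTU} A. Nikolov, H. Tang and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
\bibitem{NRS} K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem{PSFM} D. Pujol, A. Sun, B. Fain and A. Machanavajjhala. Multi-analyst differential privacy for online query answering. \emph{PVLDB} 16(4), 2022.
\bibitem{PWFM} D. Pujol, Y. Wu, B. Fain and A. Machanavajjhala. Budget sharing for multi-analyst differential privacy. \emph{PVLDB} 14(10):1805--1817, 2021.
\bibitem{Spr} Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. \emph{Games and Economic Behavior} 2, 1990.
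\bibitem{Sri} A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In \emph{FOCS}, 2001.
\bibitem{TL} W. Thomson and T. Lensberg. Guarantee structures for problems of fair division. \emph{Mathematical Social Sciences} 4, 1983.
\bibitem{Wang} S. Wang et al. Multi-tier differential private query release. arXiv:2606.15543, 2026.
\bibitem{ZH} S. Zhang and X. He. DProvDB: differentially private query processing with multi-analyst provenance. arXiv:2309.10240, 2023.
\end{thebibliography}

\end{document}
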